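# Stochastic Three-Composite Convex Minimization with Many Regularizers: A Square-Root Law for Gradient Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $T$ three-composite problems that share one expected loss and differ in their non-smooth convex terms. Solving them separately to expected accuracy $\varepsilon$ takes order $T/\varepsilon^2$ stochastic gradients. We assume smooth convex sample losses, a bounded domain, Lipschitz composed terms, reusable samples, and a list of problems that does not depend on the algorithm's answers.

We give an online primal-dual algorithm that makes $\widetilde O(\Gamma^2/\varepsilon^2+T\Gamma/\varepsilon)$ gradient calls, with the other constants normalized and $\Gamma\ge1$. Here $\Gamma$ bounds the Hilbert–Schmidt radius of the gradient noises at the $T$ solutions. After a one-time cost, each problem thus costs about the square root of that cost. The algorithm knows neither $\Gamma$ nor $T$. We prove that the bound, capped at $T/\varepsilon^2$, is optimal up to logarithms, and we obtain the same law under strong convexity. We also identify families for which $\Gamma$ is bounded or logarithmic in $T$. Our bounds count oracle calls, not arithmetic.

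## 1 Introduction

Our subject is the family of problems

$$\min_{x\in\mathbb R^d}\Big[P_t(x)\triangleq f(x)+g_t(x)+h_t(A_tx)\Big],\qquad t=1,\dots,T, \tag{1}$$

whose common smooth term is an expected loss,

$$f(x)\triangleq\mathbb E_{\xi\sim\nu}[F(x,\xi)]. \tag{2}$$

The convex functions $g_t$ and $h_t$ are accessed through their proximal operators, and $A_t$ through matrix-vector products.

Zhao and Cevher [1] gave a primal-dual method for one such problem. Its deterministic error falls below $\varepsilon$ after $O(1/\varepsilon)$ iterations, but averaging out the noise takes $O(1/\varepsilon^2)$ stochastic gradients. In applications the regularizer is rarely known beforehand, and one compares many weights, graphs, groups and constraints. All the noise comes from $f$, which does not change. Must its cost be paid $T$ times?

We answer this question, up to logarithmic factors, for smooth convex sample losses on a bounded domain.

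### 1.1 Related Works

For a single problem, optimal methods appear in [2] (without $g$) and [3]. Running them $T$ times costs order $T/\varepsilon^2$ gradients. So does making one pass per problem over a common sample of size $1/\varepsilon^2$.

Work on approximate regularization paths [4–7] bounds the number of weights at which a problem must be solved. Dong, Grigas and Gupta [8] share gradient information across weights by expanding the path in a prescribed basis. Their rates require smooth, strongly convex objectives and a regular path. Our family (1) need not have any parametrization.

The closest ideas come from the estimation of many related means. They include multilevel parametric integration [9], reduced-basis control variates [10] and their multilevel form [11], and optimal sample allocation for a known covariance [12]. Fitted control variates are used for a single optimization problem in [13]. In our setting the evaluation points are unknown minimizers, and the cost of learning their correlations is charged to the algorithm. We know of no earlier minimax characterization for (1).

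We also borrow several tools.

- The solver combines primal-dual steps [1, 14], gradient sliding [15] and anchored stochastic gradients [16–18].
- The estimator uses column-by-column matrix completion [19, 20] and repeated importance sampling of a residual [21].
- The lower bounds use local smoothing of a maximum, as in [22].

### 1.2 The Noise Radius

We regard the gradient noise at $x$ as a vector in the Hilbert space $L^2(\nu;\mathbb R^d)$:

$$e(x)\triangleq\nabla F(x,\cdot)-\nabla f(x).$$

Thus $\|e(x)\|^2$ is the usual variance. For a subset $\mathcal N$ of a Hilbert space, define

$$\Gamma(\mathcal N)\triangleq\inf\big\{\|\Phi\|_{\rm HS}:\ \mathcal N\subseteq\{\Phi\theta:\|\theta\|_{\ell_2}\le1\}\big\}, \tag{3}$$

where $\Phi$ ranges over linear maps from $\ell_2$. Its square is the least sum of squared semi-axes of a centered ellipsoid containing $\mathcal N$. This classical quantity also arises in private mean estimation [23].

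Let $x_t^*$ minimize $P_t$. The *noise radius* of (1) is

$$\Gamma\triangleq\Gamma\big(\{e(x_1^*),\dots,e(x_T^*)\}\big).$$

By Lemma S-2, it does not depend on the choice of minimizers. For $T=1$ it is the standard deviation of the noise at the solution. In general it lies between $\max_t\|e(x_t^*)\|$ and $\sqrt T$ times this maximum.

### 1.3 Main Contributions

Normalize the smoothness constant and the diameter to one. Suppose that the variance at one known point is at most one, and that $\Gamma\ge1$. Under Assumption 1 below, we obtain the following numbers of gradient calls, up to logarithms (Theorem 1).

| | Separate runs | This paper |
|---|---|---|
| Convex $g_t$ | $T/\varepsilon^2$ | $\Gamma^2/\varepsilon^2+T\Gamma/\varepsilon$ |
| $\gamma$-strongly convex $g_t$, $\varepsilon\le\gamma\le1$ | $T/(\gamma\varepsilon)$ | $\Gamma^2/(\gamma\varepsilon)+T\Gamma/\sqrt{\gamma\varepsilon}$ |

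For small $\varepsilon$ and $d=T+1$, we prove three lower bounds.

- No algorithm beats the smaller entry of either row by more than a constant factor (Theorem 2).
- The $\Gamma^2$ term is necessary near every prescribed correlation pattern of the noises, provided that their size is at most of order $1/\sqrt{\log 2T}$ (Theorem 3).
- If each sample is used only once, as in [1], the cost of separate runs is unavoidable even when $\Gamma\le1$ (Proposition 1).

Finally, we bound $\Gamma$ for several families (Proposition 2). It is bounded over *all* convex regularizers when the losses are quadratic with Hessians of bounded Frobenius norm. For *all* smooth convex losses, it is $O(\log T)$ along nested constraints or two-weight penalties of bounded range.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $P_t^*=\min P_t$. The conjugate of $h$ is $h^*$, the indicator of $C$ is $\iota_C$, and $\mathbf e_i$ is a standard basis vector. The constants $c,C,C_0$ and those hidden in $O(\cdot)$ are universal. Labels starting with "S" refer to the supplementary material after the references, which contains all proofs.

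## 2 Algorithm

Section 2.1 fixes the model and Section 2.2 outlines the method. Sections 2.3 and 2.4 describe its two components.

### 2.1 Preliminaries

**Assumption 1.**

*(a) Every $F(\cdot,\xi)$ is convex with $L$-Lipschitz gradient on $\mathbb R^d$, and $f$ is finite.*

*(b) A closed convex set $\mathcal X$ has diameter at most $D$ and contains a known point $x_\circ$ with $\|e(x_\circ)\|\le\sigma$.*

*(c) Every $g_t$ is closed, proper and $\gamma$-strongly convex, with $0\le\gamma\le L$ and $\operatorname{dom}g_t\subseteq\mathcal X$. Every $h_t$ is convex and $M$-Lipschitz, and $\|A_t\|\le B$, where $M,B>0$.*

*(d) The sequence $(g_t,h_t,A_t)$ is fixed before the algorithm runs.*

An algorithm may draw independent samples from $\nu$, but it sees them only through *gradient calls*. A call returns $\nabla F(x,\xi)$ for a chosen $x\in\mathbb R^d$ and any sample already drawn. The algorithm is *$\varepsilon$-accurate* if its outputs satisfy $\mathbb E[P_t(\hat x_t)]-P_t^*\le\varepsilon$ for every $t$.

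Our algorithm knows $L,D,\sigma,\gamma,M,B$. It answers problem $t$ before seeing problem $t+1$. We assume $\varepsilon\le LD^2/2$ and define

$$R(\eta)\triangleq\min\{D,\sqrt{\eta/\gamma}\},\qquad \omega(\eta)\triangleq R(\eta)/\eta,\qquad \omega\triangleq\omega(\varepsilon),$$

with $R(\eta)=D$ when $\gamma=0$. A gradient error of order $1/\omega$ is tolerable at accuracy $\varepsilon$.

### 2.2 Overview

Each problem is solved in stages that halve the error. A stage needs one accurate estimate of $\nabla f$, at the output of the preceding stage. We call that point the *anchor*. The rest of the stage is cheap, so only the anchor gradients need to be shared across problems.

> **Algorithm 1** Primal-Dual Minimization with Shared Gradients
>
> 1. **Initialize:** $S=\lceil\log_2(LD^2/\varepsilon)\rceil$ and $\eta_r=2^{S-r}\varepsilon$ for $r\in[S]$. Create independent estimators $\mathcal E_r$ with accuracies $s_r=1/(8\omega(\eta_r))$.
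> 2. **For** $t=1,2,\dots$
>    - Set $a:=x_\circ$.
>    - **For** $r=1,\dots,S$: set $\hat v:=\mathcal E_r(a)$, then $a:=\mathrm{Solve}(P_t,a,\hat v,\eta_r)$.
>    - **Output** $\hat x_t:=a$.

The inputs of $\mathcal E_r$ depend only on earlier stages. By Assumption 1(d), they are independent of the samples stored in $\mathcal E_r$.

### 2.3 The Primal-Dual Solver

We drop the index $t$ and define $\mathrm{Solve}(P,a,\hat v,\eta)$. With $R=R(\eta)$, set

$$\beta=33L,\quad \tau=\frac{2R}{MB},\quad \alpha=\frac{M}{2RB},\quad K=\Big\lceil\frac{528LR^2}{\eta}\Big\rceil,\quad q=\Big\lceil\frac{16MBR}{\eta K}\Big\rceil.$$

Start from $x^0=u^0=u^{-1}=a$ and $y^0=0$. For $k=0,\dots,K-1$, draw a fresh sample $\xi^k$ and form

$$v^k=\hat v+\nabla F(x^k,\xi^k)-\nabla F(a,\xi^k).$$

Then, for $i=kq,\dots,kq+q-1$, perform

$$y^{i+1}=\operatorname{prox}_{\alpha h^*}\big(y^i+\alpha A(2u^i-u^{i-1})\big), \tag{4}$$

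$$u^{i+1}=\arg\min_u\Big\{g(u)+\langle v^k+A^{\top}y^{i+1},u\rangle+\frac\beta2\|u-x^k\|^2+\frac{\|u-u^i\|^2}{2\tau}\Big\}. \tag{5}$$

Let $x^{k+1}$ be the average of these $q$ points $u^{i+1}$. The output is $\bar x=\frac1K\sum_{k=1}^Kx^k$. Step (4) takes one proximal call to $h$, and step (5) takes one to $g$.

### 2.4 The Shared Gradient Estimator

Given an accuracy $s$, set $H=LD$ and $J=\lceil\log_2(9H^2/s^2)\rceil$. The estimator first computes the average $\hat v_\circ$ of $1+\lceil9\sigma^2/s^2\rceil$ stochastic gradients at $x_\circ$. It then draws and stores $\xi_1,\dots,\xi_{2^J}$.

Let $c(x,\xi)=\nabla F(x,\xi)-\nabla F(x_\circ,\xi)$. At *level* $j\in\{0,\dots,J-1\}$, put $m=2^j$. An anchor $a$ defines a *column* with the $m$ entries

$$w^j_i(a)=\tfrac12\big[c(a,\xi_{m+i})-c(a,\xi_i)\big]\in\mathbb R^d .$$

Each entry has norm at most $H$, and reading it costs four gradient calls. Telescoping gives

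$$2^{-J}\sum_{i\le2^J}c(a,\xi_i)=c(a,\xi_1)+\sum_{j<J}2^{-j}\sum_{i\le2^j}w_i^j(a). \tag{6}$$

The estimator returns $\hat v_\circ$ plus the right side of (6), with each column replaced by an approximation $\hat w^j(a)$. Level $j$ computes its approximations with its own copy of Algorithm 2, using

$$\delta=\frac{s\sqrt m}{12J},\qquad \ell=3J .$$

Long columns are expensive to read, but they tolerate a large error $\delta$. This balance produces the square root.

Columns carry the inner product $\langle w,w'\rangle_m=\frac1m\sum_i\langle w_i,w_i'\rangle$. No entry is read twice.

> **Algorithm 2** Online Column Completion
>
> Maintain a subspace $V$ of columns. Start with $V=\{0\}$ and reset it after every $m$ columns.
>
> When a column $w$ arrives, take an orthonormal basis $\phi_1,\dots,\phi_n$ of $V$ and set $\pi_i=\frac1{nm}\sum_l\|\phi_{l,i}\|^2$. Run up to $\ell$ independent trials of the following steps.
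>
> 1. **Fit.** Set $z=0$. If $n>0$, repeat $\ell$ times: draw $2n$ independent indices $i\sim\pi$, and add to $z$ the average of the columns
> $$Y_i=\frac1{m\pi_i}\sum_{l=1}^n\langle w_i-z_i,\phi_{l,i}\rangle\,\phi_l .$$
> 2. **Clip.** Project each $z_i$ onto the centered ball of radius $H$, obtaining $\hat w$.
> 3. **Test.** Average $\|w_i-\hat w_i\|^2$ over $N=\lceil3\ell H^2/\delta^2\rceil$ independent uniform indices. If the average is at most $6\delta^2$, return $\hat w$.
>
> If all trials fail, read $w$ in full, replace $V$ by $V+\operatorname{span}\{w\}$, and return $\hat w=w$.

## 3 Convergence Analysis

Theorem 1 is proved in Sections S-1 to S-3, and the lower bounds in Section S-4.

### 3.1 Upper Bound

**Theorem 1.** *Under Assumption 1, Algorithm 1 is $\varepsilon$-accurate. Let $\Lambda=\log_2(2LD\omega)$. For every $T$, the expected number of gradient calls on the first $T$ problems is at most*

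$$C\sigma^2\omega^2+C\min\Big\{T(LD\omega)^2,\ \Lambda^5\big[(\sigma+\Gamma)^2\omega^2+T(\Gamma+LD)\,\omega\big]\Big\}. \tag{7}$$

*Each problem uses $O((LD+MB)\omega)$ proximal calls and products with $A_t$ and $A_t^\top$.*

*Remark 1.* Let $\gamma=0$, so that $\omega=D/\varepsilon$, and suppose $\sigma,\Gamma=O(LD)$. Then about $LD^2/\varepsilon$ problems take as many gradient calls as one worst-case problem, up to logarithms. For longer lists, the amortized number of calls to each oracle is $\widetilde O((LD^2+MBD)/\varepsilon)$. This is the iteration count of the method in [1] without noise.

*Remark 2.* The bound (7) has no explicit dependence on $d$, $M$ or $B$, and no factor $\log T$.

### 3.2 Lower Bounds

The following results apply to randomized algorithms that know all regularizers in advance and have unlimited computing power. The hard instances satisfy Assumption 1 for any given $L,D,\gamma$, with $d=T+1$, $\sigma=0$ and $h_t=0$.

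**Theorem 2.** *Let $\Gamma_0\ge LD$ and $LD\omega\ge C_0$. An algorithm that is $\varepsilon$-accurate on all instances with $\Gamma\le\Gamma_0$ makes at least*

$$c\min\big\{T(LD\omega)^2,\ (\Gamma_0\omega)^2+T\,\Gamma_0\omega\big\}$$

*gradient calls in expectation on one of them.*

Theorems 1 and 2 together give the square-root law.

**Corollary 1.** *Let $\sigma\le LD\le\Gamma_0$, $LD\omega\ge C_0$ and $n=(\Gamma_0\omega)^2$. Over instances of any dimension that satisfy Assumption 1 and $\Gamma\le\Gamma_0$, the minimax expected number of gradient calls is*

$$\min\{T(LD\omega)^2,\ n+T\sqrt n\},$$

*up to a factor $O(\Lambda^5)$.*

Theorem 2 uses the worst correlation pattern of a given radius. The next result shows that no pattern avoids the term $\Gamma^2\omega^2$, even if the algorithm is told the pattern.

**Theorem 3.** *Let $v_1,\dots,v_T$ be Euclidean vectors, not all zero, of norm at most $LD/(120\sqrt{\log 2T})$. Put $\Gamma_v=\Gamma(\{v_t\})$ and assume $LD\omega\ge C_0\sqrt{\log 2T}$. There is a class of instances with the following properties.*

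*(i) In every instance there is a linear isometry $U$ with $\|e(x_t^*)-Uv_t\|\le\|v_t\|/(2T)$ for all $t$. In particular, $\Gamma_v/2\le\Gamma\le3\Gamma_v/2$.*

*(ii) An algorithm that is $\varepsilon$-accurate on the class makes at least $c\,\Gamma_v^2\omega^2$ gradient calls in expectation on one of its members.*

The reuse of samples is also necessary.

**Proposition 1.** *Let $LD\omega\ge C_0$. Suppose an algorithm makes at most one call per sample and is $\varepsilon$-accurate on all instances with $\Gamma\le LD$. Then it makes at least $c\,T(LD\omega)^2$ calls in expectation on one of them.*

## 4 Extensions

### 4.1 Multiple Nonsmooth Terms

A sum $\sum_ih_{t,i}(A_{t,i}x)$ fits (1) after stacking the operators, and step (4) then separates over $i$. If the terms have constants $M_i$ and $B_i$, Theorem 1 applies with $M^2=\sum_iM_i^2$ and $B^2=\sum_iB_i^2$. The form of (7) is unchanged.

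### 4.2 Varying Losses

Problem $t$ may have its own loss $F_t$ satisfying Assumption 1(a), with the same distribution $\nu$. Suppose that $\|\nabla F_t(x_\circ,\xi)-\nabla F(x_\circ,\xi)\|\le LD$ for all $t$ and $\xi$. Use $F_t$ in the solver, and take $c(a,\xi)=\nabla F_t(a,\xi)-\nabla F(x_\circ,\xi)$ and $H=2LD$ in the estimator. Define $\Gamma$ from the noise of $F_t$ at $x_t^*$. Theorem 1 then holds with the same proof.

## 5 Applications

We bound the noise radius for four families. The proofs are in Section S-5.

**Proposition 2.** *Let Assumption 1 hold.*

*(a) **Quadratic losses, any regularizers.** If $F(\cdot,\xi)$ is quadratic with Hessian $Q_\xi$, then*
$$\Gamma\le\sigma+D\,(\mathbb E\|Q_\xi\|_F^2)^{1/2}.$$

*(b) **Regular losses, any regularizers.** Let $\mathcal K$ be a separable reproducing kernel Hilbert space whose kernel satisfies $k(x,x)\le1$ on $\mathcal X$. If the partial derivatives of the losses lie in $\mathcal K$, then*
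$$\Gamma^2\le\mathbb E\sum_{i=1}^d\|\partial_iF(\cdot,\xi)\|_{\mathcal K}^2.$$

*(c) **Any loss, nested constraints.** Let $P_t=P+\iota_{C_t}$, where the convex sets $C_t$ are totally ordered by inclusion and arrive in any order. If the values $P_t^*$ lie in an interval of length $\Delta$, then*
$$\Gamma\le\sigma+LD+\sqrt{8L\Delta}\,(1+\log_4T). \tag{8}$$

*(d) **Any loss, two weights.** Let $P_t=f+g+\lambda_{t,1}r_1+\lambda_{t,2}r_2$ with $\lambda_t\in[0,1]^2$. If the convex functions $r_1,r_2$ each vary by at most $\Delta>0$ on $\mathcal X$, then (8) holds.*

Part (d) covers the fused and graph-guided penalties of [1] with any smooth convex loss. In parts (a) and (b), the graph, the groups and the constraints may change arbitrarily with $t$. By Sobolev embedding, (b) applies in fixed dimension to losses with uniformly bounded derivatives up to order $\lfloor d/2\rfloor+2$ on a ball containing $\mathcal X$.

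In all four cases, with the other constants fixed, Algorithm 1 makes $\widetilde O(\varepsilon^{-2}+T\varepsilon^{-1})$ gradient calls. Under strong convexity it makes $\widetilde O(\varepsilon^{-1}+T\varepsilon^{-1/2})$. In (c) and (d) the hidden factors include powers of $\log T$. The algorithm is not told which case applies.

*Remark 3.* The solutions need not be close to each other. Take $F(x,\xi)=Lx_\xi^2/2$ with $\xi$ uniform on $[d]$ and $d\ge2$, and let $\mathcal X$ be a centered ball of diameter $D$. It contains $T=2^d$ points at mutual distance at least $D/4$. Using one of them as a control variate for another leaves variance $\Omega(L^2D^2/\log T)$. Yet $\Gamma\le LD$ by (a). The saving comes from linear combinations of many anchors.

*Remark 4 (Limitations).* The estimator stores gradients and does linear algebra on them. This work is polynomial, but exceeds $O(d)$ per call. The results therefore concern expensive black-box gradients, such as those that require a simulation. We claim no running-time gain for explicitly given linear models, and we report no experiments. Adaptively chosen regularizers and the exact power of $\Lambda$ remain open.

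## References

[1] R. Zhao and V. Cevher, "Stochastic three-composite convex minimization with a linear operator," in *Proc. AISTATS*, 2018.

[2] Y. Chen, G. Lan, and Y. Ouyang, "Optimal primal-dual methods for a class of saddle point problems," *SIAM J. Optim.*, 2014.

[3] R. Zhao, W. B. Haskell, and V. Y. F. Tan, "An optimal algorithm for stochastic three-composite optimization," in *Proc. AISTATS*, 2019.

[4] J. Giesen, J. K. Mueller, S. Laue, and S. Swiercy, "Approximating concavely parameterized optimization problems," in *Proc. NIPS*, 2012.

[5] J. Mairal and B. Yu, "Complexity analysis of the lasso regularization path," in *Proc. ICML*, 2012.

[6] E. Ndiaye, T. Le, O. Fercoq, J. Salmon, and I. Takeuchi, "Safe grid search with optimal complexity," in *Proc. ICML*, 2019.

[7] J. Giesen, S. Laue, A. Löhne, and C. Schneider, "Using Benson's algorithm for regularization parameter tracking," in *Proc. AAAI*, 2019.

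[8] Q. Dong, P. Grigas, and V. Gupta, "Beyond discretization: Learning the optimal solution path," in *Proc. AISTATS*, 2025.

[9] S. Heinrich and E. Sindambiwe, "Monte Carlo complexity of parametric integration," *J. Complexity*, 1999.

[10] S. Boyaval and T. Lelièvre, "A variance reduction method for parametrized stochastic differential equations using the reduced basis paradigm," *Commun. Math. Sci.*, 2010.

[11] F. Vidal-Codina, N. C. Nguyen, M. B. Giles, and J. Peraire, "A model and variance reduction method for computing statistical outputs of stochastic elliptic partial differential equations," *J. Comput. Phys.*, 2015.

[12] D. Schaden and E. Ullmann, "On multilevel best linear unbiased estimators," *SIAM/ASA J. Uncertain. Quantif.*, 2020.

[13] F. Nobile, M. Raviola, and N. Schaeffer, "Stochastic gradient with least-squares control variates," arXiv:2507.20981, 2025.

[14] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vis.*, 2011.

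[15] G. Lan, "Gradient sliding for composite optimization," *Math. Program.*, 2016.

[16] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *Proc. NIPS*, 2013.

[17] L. Xiao and T. Zhang, "A proximal stochastic gradient method with progressive variance reduction," *SIAM J. Optim.*, 2014.

[18] R. Frostig, R. Ge, S. M. Kakade, and A. Sidford, "Competing with the empirical risk minimizer in a single pass," in *Proc. COLT*, 2015.

[19] A. Krishnamurthy and A. Singh, "Low-rank matrix and tensor completion via adaptive sampling," in *Proc. NIPS*, 2013.

[20] M.-F. Balcan and H. Zhang, "Noise-tolerant life-long matrix completion via adaptive sampling," in *Proc. NIPS*, 2016.

[21] G. W. Wasilkowski and H. Woźniakowski, "The power of standard information for multivariate approximation in the randomized setting," *Math. Comp.*, 2007.

[22] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, 2015.

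[23] A. Nikolov and H. Tang, "General Gaussian noise mechanisms and their optimality for unbiased mean estimation," in *Proc. ITCS*, 2024.

# Supplementary Material

## S-1 Two Basic Lemmas

**Lemma S-1.** *Let $\mathcal N,\mathcal N'$ be finite subsets of a Hilbert space.*

*(i) We have $\max_{\mathcal N}\|u\|\le\Gamma(\mathcal N)\le(\sum_{\mathcal N}\|u\|^2)^{1/2}$. If $\mathcal N$ spans $k$ dimensions, then $\Gamma(\mathcal N)\le\sqrt k\max_{\mathcal N}\|u\|$.*

*(ii) $\Gamma(\mathcal N+\mathcal N')\le\Gamma(\mathcal N)+\Gamma(\mathcal N')$.*

*(iii) If each of $u_1,\dots,u_n\in\mathcal N$ is at distance more than $\delta$ from the span of its predecessors, then $n\le\Gamma(\mathcal N)^2/\delta^2$.*

*(iv) If a random linear map $\mathcal S$ satisfies $\mathbb E\|\mathcal Su\|^2\le\frac12\|u\|^2$ on $\operatorname{span}\mathcal N$, then $\mathbb E\,\Gamma(\mathcal S\mathcal N)^2\le\frac12\Gamma(\mathcal N)^2$.*

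*Proof.* Let $\Phi,\Phi'$ be admissible in (3) for $\mathcal N,\mathcal N'$.

(i) The lower bound holds because $\|\Phi\|\le\|\Phi\|_{\rm HS}$. For the upper bounds, take the columns of $\Phi$ to be the elements of $\mathcal N$, or a scaled orthonormal basis of their span.

(ii) For $p\in(0,1)$, the map $[\Phi/\sqrt p,\ \Phi'/\sqrt{1-p}]$ is admissible for $\mathcal N+\mathcal N'$. Minimize its norm over $p$.

(iii) Let $\phi_k$ be the Gram–Schmidt vectors of the $u_k$. Then $\delta<\langle u_k,\phi_k\rangle\le\|\Phi^*\phi_k\|$, and $\sum_k\|\Phi^*\phi_k\|^2\le\|\Phi\|_{\rm HS}^2$.

(iv) After projecting, we may assume that $\Phi$ maps into $\operatorname{span}\mathcal N$. Then $\mathcal S\Phi$ is admissible for $\mathcal S\mathcal N$. Apply the hypothesis to each column of $\Phi$. ∎

Now fix one problem, and let $\mathcal L(x,y)=f(x)+g(x)+\langle Ax,y\rangle-h^*(y)$. A minimizer $x^*$ exists because $P$ is closed with bounded domain. Since $h$ is finite, there is $y^*\in\partial h(Ax^*)$ with $-\nabla f(x^*)-A^\top y^*\in\partial g(x^*)$. Define

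$$\mathcal D(x)=f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle+\tfrac\gamma2\|x-x^*\|^2 .$$

The following variance bound is standard [17].

**Lemma S-2.** *For all $x$,*

$$\|e(x)-e(x^*)\|^2\le\mathbb E\|\nabla F(x,\xi)-\nabla F(x^*,\xi)\|^2\le2L\,\mathcal D(x),$$

$$\mathcal D(x)\le\mathcal L(x,y^*)-P^*\le P(x)-P^*.$$

*Proof.* A variance is at most the corresponding second moment. Every convex $L$-smooth function $\varphi$ satisfies

$$\|\nabla\varphi(x)-\nabla\varphi(x^*)\|^2\le2L[\varphi(x)-\varphi(x^*)-\langle\nabla\varphi(x^*),x-x^*\rangle].$$

Averaging over $\varphi=F(\cdot,\xi)$ gives the first line. The second follows from $\mathcal L(x^*,y^*)=P^*$, the strong subgradient inequality for $g$ at $x^*$, and $P=\sup_y\mathcal L(\cdot,y)$. ∎

## S-2 Analysis of the Solver

**Lemma S-3.** *Let $a\in\mathcal X$ and $\hat v$ be random and independent of the solver's samples. Suppose that $\mathbb E\,\mathcal D(a)\le2\eta$ and $\mathbb E\|\hat v-\nabla f(a)\|^2\le\eta^2/(64R^2)$. Then $\mathbb E[P(\bar x)]-P^*\le\eta$.*

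*Proof.* Put $\mathcal L_0=\mathcal L-f$ and $d^i=u^i-u^{i-1}$, and abbreviate

$$[z;p,p']=\|z-p\|^2-\|z-p'\|^2-\|p'-p\|^2.$$

For $y\in\operatorname{dom}h^*$, the optimality conditions of (4) and (5) add up to

$$\begin{aligned}&\mathcal L_0(u^{i+1},y)-\mathcal L_0(x^*,y^{i+1})+\langle v^k,u^{i+1}-x^*\rangle\\&\quad\le\frac\beta2[x^*;x^k,u^{i+1}]+\frac{[x^*;u^i,u^{i+1}]}{2\tau}+\frac{[y;y^i,y^{i+1}]}{2\alpha}+\langle A(d^{i+1}-d^i),y-y^{i+1}\rangle .\end{aligned}$$

The last term equals

$$\langle Ad^{i+1},y-y^{i+1}\rangle-\langle Ad^i,y-y^i\rangle+\langle Ad^i,y^{i+1}-y^i\rangle.$$

Since $\tau\alpha B^2=1$, we have $\langle Ad,z\rangle\le\|d\|^2/(2\tau)+\|z\|^2/(2\alpha)$. Also $d^0=0$ and $\|y\|\le M$. Summed over all $i$, the last three terms of the inequality therefore contribute at most $\|a-x^*\|^2/(2\tau)+M^2/(2\alpha)$.

Divide the sum by $q$ and apply Jensen's inequality to each group of $q$ steps. Then use $\mathcal L(x^*,\cdot)\le P^*$ and

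$$f(x^{k+1})\le f(x^*)+\langle\nabla f(x^k),x^{k+1}-x^*\rangle+\tfrac L2\|x^{k+1}-x^k\|^2.$$

Write $v^k=\nabla f(x^k)+b+\zeta^k$, where $b=\hat v-\nabla f(a)$ and $\zeta^k$ is conditionally centered. We obtain

$$\begin{aligned}\sum_{k<K}[\mathcal L(x^{k+1},y)-P^*]&\le I+\sum_{k<K}\Big[\langle b+\zeta^k,x^*-x^{k+1}\rangle-16L\|x^{k+1}-x^k\|^2\Big]\\&\le I+\sum_{k<K}\Big[\langle b,x^*-x^{k+1}\rangle+\langle\zeta^k,x^*-x^k\rangle+\frac{\|\zeta^k\|^2}{64L}\Big],\end{aligned}$$

where $I=\big(\frac\beta2+\frac1{2q\tau}\big)\|a-x^*\|^2+\frac{M^2}{2q\alpha}$.

The right side is integrable and does not depend on $y$. Let $KZ$ be the supremum of the left side over $y$. By convexity, $Z\ge P(\bar x)-P^*$. Taking $y=y^*$ gives $KZ\ge\sum_{k=1}^K\mathcal D(x^k)$. We bound the terms on the right after division by $K$.

*Initial term.* We have $\mathbb E\|a-x^*\|^2\le4R^2$. Hence $\mathbb EI/K\le66LR^2/K+2MBR/(qK)\le\eta/4$.

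*Bias.* If $R=D$, it contributes at most $D\,\mathbb E\|b\|\le\eta/8$. Otherwise $R^2=\eta/\gamma$, and we use $\langle b,x^*-x\rangle\le2\|b\|^2/\gamma+\mathcal D(x)/4$. In both cases the contribution is at most $\eta/8+\mathbb EZ/4$.

*Noise.* The linear term has mean zero, and $\zeta^0=0$. Lemma S-2 gives $\mathbb E\|\zeta^k\|^2\le4L\,\mathbb E[\mathcal D(x^k)+\mathcal D(a)]$. The contribution is at most $\mathbb EZ/16+\eta/8$.

Altogether $\mathbb EZ\le\eta/2+\frac5{16}\mathbb EZ$, so $\mathbb EZ\le\eta$. ∎

## S-3 Proof of Theorem 1

A *block* consists of the columns that arrive between two resets of Algorithm 2.

**Lemma S-4.** *Run Algorithm 2 on a fixed block $\mathcal W$ of $b\le m$ columns whose entries have norm at most $H$. Suppose $2^\ell\ge\max\{m,H^2/\delta^2\}$. Then $\mathbb E\|w-\hat w\|_m^2\le16\delta^2$ for every column. The expected number of entries read is at most*

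$$4\ell^2\Big[b+\frac{m\,\Gamma(\mathcal W)^2+bH^2}{\delta^2}\Big].$$

*Proof.* Condition on the subspace $V$ at the arrival of $w$. Let $\Pi$ be the projection onto $V$, and put $\rho=\|w-\Pi w\|_m$.

*Accuracy.* The test averages independent variables in $[0,4H^2]$. By the multiplicative Chernoff bound, a candidate with $\|w-\hat w\|_m^2>12\delta^2$ passes with probability at most $\exp(-12N\delta^2/(32H^2))\le e^{-9\ell/8}$. Since $\ell e^{-9\ell/8}\le2^{-\ell}$, the expected squared error is at most $12\delta^2+4H^22^{-\ell}\le16\delta^2$.

*Quality of the fit.* For $i\sim\pi$ and $z\in V$, we have $\mathbb EY_i=\Pi w-z$. By Cauchy–Schwarz,

$$\mathbb E\|Y_i\|_m^2\le\sum_{i:\pi_i>0}\frac{\|w_i-z_i\|^2\sum_l\|\phi_{l,i}\|^2}{m^2\pi_i}\le n\|w-z\|_m^2 .$$

One update $z\mapsto z^+$ therefore satisfies

$$\mathbb E\|z^+-\Pi w\|_m^2\le\tfrac12\big(\rho^2+\|z-\Pi w\|_m^2\big).$$

After $\ell$ updates, $\mathbb E\|w-z\|_m^2\le2\rho^2+\delta^2$. This also holds when $n=0$. Clipping does not increase the error.

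*Full reads.* If $\rho\le\delta$, the test statistic has mean at most $3\delta^2$. Each trial then passes with probability at least $1/2$, so a full read has probability at most $2^{-\ell}\le1/m$. By Lemma S-1(iii), the block has at most $\Gamma(\mathcal W)^2/\delta^2$ full reads with $\rho>\delta$. The total number $n'$ of full reads thus satisfies $\mathbb En'\le\Gamma(\mathcal W)^2/\delta^2+b/m$.

Since $\dim V\le n'$, the algorithm reads at most $b\ell N+(2\ell^2b+m)n'\le b\ell N+3\ell^2mn'$ entries. Taking expectations proves the claim. ∎

**Proof of Theorem 1.** Fix a stage, with target $\eta$, accuracy $s$ and anchors $a_1,\dots,a_T$. The anchors are independent of this stage's estimator, so we may condition on them.

Since $\eta\le LD^2$ and $\gamma\le L$, we have

$$1\le LR(\eta)^2/\eta\le H\omega(\eta). \tag{S1}$$

Hence $H/s\ge8$ and $J\ge10$. It follows that $2^\ell\ge16J^22^J\ge\max\{m,H^2/\delta^2\}$ at every level, and Lemma S-4 applies.

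*Step 1: error of the estimator.* Fix a level and a column, and let $r=w-\hat w$. Exchange $\xi_i$ and $\xi_{m+i}$. This preserves the law of the samples and negates entry $i$ of every column at that level.

Such a sign change is a linear isometry that preserves entry norms and commutes with clipping. With the same random numbers, Algorithm 2 therefore computes the same $\pi$, draws the same indices and reaches the same decisions. The only effect on $r$ is to negate $r_i$. Consequently $\mathbb E\langle r_i,r_{i'}\rangle=0$ for $i\ne i'$, and

$$\mathbb E\Big\|\frac1m\sum_ir_i\Big\|^2=\frac{\mathbb E\|r\|_m^2}{m}\le\frac{16\delta^2}{m}=\frac{s^2}{9J^2}.$$

The $J$ levels together contribute a root-mean-square error of at most $s/3$. The same bound holds for $\hat v_\circ$, and for the left side of (6) as an estimate of $\nabla f(a_t)-\nabla f(x_\circ)$. Hence $\mathbb E\|\hat v-\nabla f(a_t)\|^2\le s^2$.

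*Step 2: accuracy of the outputs.* For every problem, $\mathcal D(x_\circ)\le LD^2\le2\eta_1$. By Lemmas S-2 and S-3 and induction, stage $r$ has expected error at most $\eta_r$. The last stage gives $\varepsilon$-accuracy. The same induction shows that the anchors of a stage with target $\eta$ satisfy

$$\mathbb E\|e(a_t)-e(x_t^*)\|^2\le4L\eta. \tag{S2}$$

*Step 3: radius of a block.* Put $\Gamma_1=\Gamma+\|e(x_\circ)\|$. Since $\|e(x_\circ)-e(x_1^*)\|\le H$, we have $\Gamma_1\le\min\{\Gamma+\sigma,\,2\Gamma+H\}$.

The column of $a_t$ is $\mathcal S(e(a_t)-e(x_\circ))$, where $(\mathcal Su)_i=\frac12[u(\xi_{m+i})-u(\xi_i)]$. This map satisfies $\mathbb E\|\mathcal Su\|_m^2\le\frac12\|u\|^2$. For a block $\mathcal W$ of $b$ columns, Lemma S-1(i), (ii), (iv) and (S2) give

$$\mathbb E\,\Gamma(\mathcal W)^2\le\frac12\,\mathbb E\Big[\Gamma_1+\Big(\sum_{t\text{ in the block}}\|e(a_t)-e(x_t^*)\|^2\Big)^{1/2}\Big]^2\le\Gamma_1^2+4bL\eta .$$

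*Step 4: number of calls.* A level has at most $1+T/m$ blocks. By Lemma S-4, its expected number of reads is at most

$$CJ^4\Big[T+\frac{\Gamma_1^2+TL\eta}{s^2}+\frac{T(\Gamma_1+H)^2}{ms^2}\Big]. \tag{S3}$$

It also never reads more than $Tm$ entries. Use this second bound when $m\le(\Gamma_1+H)/s$, and (S3) otherwise. By (S1), $1+L\eta/s^2=O(H/s)$. The levels together therefore cost

$$O\Big(J^5\Big[\frac{\Gamma_1^2}{s^2}+\frac{T(\Gamma_1+H)}{s}\Big]\Big).$$

Using $Tm$ at every level gives the alternative bound $O(TH^2/s^2)$.

Computing $\hat v_\circ$ costs $O(1+\sigma^2/s^2)$ calls. For each problem, the term $c(a,\xi_1)$ and the solver add $2+2K=O(H\omega(\eta))$ calls. The solver makes $qK=O((H+MB)\omega(\eta))$ steps of the form (4)–(5).

Finally, $\omega(2\eta)\le\omega(\eta)/\sqrt2$, and $J=O(\Lambda)$ at every stage. Summing the resulting geometric series proves the theorem. ∎

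## S-4 Proofs of the Lower Bounds

### A common construction

Set $\mu=D/30$ and $x_\circ=0$, and let $\mathcal X$ be the centered ball of radius $15\mu$. Write $x=(z,w)\in\mathbb R^T\times\mathbb R$, with the convention $z_0=0$. For $c\in[-1,1]^T$, define

$$\varphi(x)=\max_{0\le t<t'\le T}\frac{z_t+z_{t'}}2+|w|+2\mu,\qquad \psi_c(x)=\max\Big\{\varphi(x),\ \max_{t\in[T]}(z_t+c_tw)\Big\},$$

$$F_c(x)=L\mu\min_{p}\Big\{\psi_c(p)+\frac{\|x-p\|^2}{2\mu}\Big\}.$$

This scaled Moreau envelope is convex and $L$-smooth. Its gradient is $L(x-p)$, where $p$ is the minimizer.

**Lemma S-5.** *Let $t(x)$ be the first index in $[T]$ that maximizes $z_t$.*

*(i) The gradient $\nabla F_c(x)$ depends on $c$ only through $c_{t(x)}$, and $\nabla F_c(0)$ does not depend on $c$.*

*(ii) If $z=14\mu\mathbf e_t$ and $|w|\le\mu$, then $\nabla F_c(x)=L\mu(\mathbf e_t,c_t)$.*

*Proof.* (i) The function $\psi_c$ is $\sqrt2$-Lipschitz, so $\|x-p\|\le\sqrt2\mu$. Suppose that the affine piece $t$ is active at $p=(z',w')$. Comparison with $\varphi$ gives $z'_t-z'_{t'}\ge4\mu$ for all $t'\ne t$, including $t'=0$. Hence $z_t-z_{t'}\ge2\mu$. This forces $t=t(x)$ and $x\ne0$.

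Deleting pieces that are inactive at $p$ does not change the minimizer. We may thus delete every piece $t\ne t(x)$, and every piece $t$ when $x=0$.

(ii) At $p=x-\mu(\mathbf e_t,c_t)$, piece $t$ has value at least $11\mu$. The other affine pieces are at most $2\mu$, and $\varphi(p)\le10.5\mu$. So $p$ satisfies the optimality condition. ∎

Given a random vector $c(\xi)\in[-1,1]^T$ with means $m_t=\mathbb Ec_t(\xi)$, define an instance by

$$F(x,\xi)=F_{c(\xi)}(x),\qquad g_t=\iota_{\{14\mu\mathbf e_t\}\times[-\rho,\rho]}+\tfrac\gamma2w^2,\qquad \rho=R(\varepsilon)/30 .$$

It satisfies Assumption 1 with $\sigma=0$. Each gradient call can be simulated by revealing one number $c_t(\xi)$. Moreover,

$$e(x_t^*)=L\mu\,(c_t-m_t)\,\mathbf e_{T+1}. \tag{S4}$$

On its domain, $P_t$ equals $L\mu m_tw+\gamma w^2/2$ plus a constant. Write the last coordinate of $\hat x_t$ as $-\rho u_t$, with $u_t\in[-1,1]$. Compare it with $w=-\rho\operatorname{sign}(m_t)$ and use $\gamma\rho^2/2\le\varepsilon$. This shows that $\varepsilon$-accuracy implies

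$$\mathbb E\big[|m_t|-m_tu_t\big]\le\theta\triangleq\frac{2\varepsilon}{L\mu\rho}=\frac{1800}{LD\omega}\qquad\text{for all }t. \tag{S5}$$

Note that $L\mu\theta=60/\omega$. We take $C_0$ large enough that $\theta\le1/8$.

### Proof of Theorem 2

Put $G=\Gamma_0\omega/240\ge1$ and

$$n=\big\lfloor\min\{\max(G,\,G^2/T),\ 1/(16\theta^2)\}\big\rfloor\ge1.$$

Let $\xi$ be uniform on $[n]$. For an array of signs $s_{ti}$, set $c_t(i)=4\theta\sqrt n\,s_{ti}\in[-1,1]$. The vectors (S4) span at most $\min(n,T)$ dimensions. Lemma S-1(i) therefore gives

$$\Gamma\le\frac{240}\omega\sqrt{n\min(n,T)}\le\Gamma_0 .$$

Choose the signs independently and uniformly, and reveal the values of all samples to the algorithm. Suppose that it makes at most $Tn/16$ calls in expectation. Then for some $t$, it sees at most $n/16$ of the signs $s_{t1},\dots,s_{tn}$ in expectation.

Let $W$ be the sum of these $n$ signs, and $W_0$ the sum of those seen. Each newly revealed sign is uniform given the past, so $\mathbb EW_0^2\le n/16$. The unseen signs are centered given the transcript, so

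$$\mathbb E[Wu_t]=\mathbb E[W_0u_t]\le\sqrt n/4.$$

By Hölder's inequality, $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}\ge\sqrt{n/3}$. Since $m_t=4\theta W/\sqrt n$,

$$\mathbb E\big[|m_t|-m_tu_t\big]\ge4\theta\big(1/\sqrt3-1/4\big)>\theta .$$

This contradicts (S5). Some instance therefore requires more than $Tn/16$ calls, which is the claimed bound. ∎

### Proof of Theorem 3

We may assume that the $v_t$ span $\mathbb R^k$. Put $\tilde v_t=v_t/(L\mu)$ and $\tilde\Gamma=\Gamma_v/(L\mu)$, so that $\|\tilde v_t\|\le1/(4\sqrt{\log2T})$.

For $\vartheta\in\mathbb R^k$, let $\xi\sim N(\vartheta,I)$. Let $c_t(\xi)$ be $\langle\tilde v_t,\xi\rangle$ clipped to $[-1,1]$, and write $b_t=\langle\tilde v_t,\vartheta\rangle$. Our class consists of the instances with $\vartheta\in\Theta\triangleq\{\max_t|b_t|\le1/2\}$. Below, $Z$ is a standard normal variable.

*Part (i).* Use $\mathbb E(|Z|-r)_+^2\le e^{-r^2/2}$ with $r=2\sqrt{\log2T}$. On $\Theta$, clipping then changes $\langle\tilde v_t,\xi\rangle$ by at most $\|\tilde v_t\|/(2T)$ in $L^2$. By (S4), the claim holds with $Uv=\langle v,\xi-\vartheta\rangle\mathbf e_{T+1}$. Lemma S-1(i) and (ii) give $|\Gamma-\Gamma_v|\le\Gamma_v/2$.

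*Part (ii).* The mean $m_t$ is an odd function of $b_t$. On $[-1/2,1/2]$, its derivative is at least $\Pr(|Z|<r)\ge1/2$. Hence, on $\Theta$,

$$|m_t|-m_tu_t\ge\tfrac12\big(|b_t|-b_tu_t\big). \tag{S6}$$

Taking $Q=\Phi\Phi^*$ in (3) and rescaling gives

$$\tilde\Gamma^2=\inf_{Q\succ0,\ \operatorname{tr}Q=1}\ \max_t\ \tilde v_t^\top Q^{-1}\tilde v_t.$$

Each function in the maximum is convex in $Q$. The minimax theorem thus provides a probability vector $p$ such that

$$\sum_tp_t\,\tilde v_t^\top Q^{-1}\tilde v_t\ge\tilde\Gamma^2/\operatorname{tr}Q\qquad\text{for all }Q\succ0. \tag{S7}$$

Also fix $Q_0\succ0$ with $\operatorname{tr}Q_0\le2\tilde\Gamma^2$ and $\tilde v_t^\top Q_0^{-1}\tilde v_t\le1$ for all $t$. Set

$$c_0=\Pr(Z\ge13)/8,\qquad\kappa=8\theta/c_0,\qquad n=\tilde\Gamma^2/\kappa^2.$$

Draw $\vartheta\sim N(0,\kappa^2Q_0^{-1})$ and, independently, $t\sim p$. For large $C_0$,

$$\Pr(\vartheta\notin\Theta)\le2Te^{-1/(8\kappa^2)}\le c_0/4.$$

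Suppose that the algorithm makes at most $c_0n/4$ calls in expectation for each $\vartheta\in\Theta$. Stop it, with all $u_t=0$, if it tries to exceed $n$ calls. The probability that $\vartheta\in\Theta$ and it is stopped is at most $c_0/4$.

Reveal the unclipped number at each call. Let $\Pi_i$ project onto the span of the vectors $\tilde v_{t'}$ queried with sample $i$. Adaptive choices contribute no factor depending on $\vartheta$ to the likelihood. The posterior is therefore Gaussian with precision matrix

$$Q_0/\kappa^2+\sum_i\Pi_i,$$

whose trace is at most $3\tilde\Gamma^2/\kappa^2$.

Let $\hat b_t$ and $V_t$ be the posterior mean and variance of $b_t$. We have $V_t\le\kappa^2$, and (S7) gives $\mathbb EV_t\ge\kappa^2/3$. Thus $\Pr(V_t\ge\kappa^2/6)\ge1/5$. Also $\mathbb E\hat b_t^2\le\kappa^2$, so $\Pr(|\hat b_t|>4\kappa)\le1/16$.

With probability at least $1/8$, then, $V_t\ge\kappa^2/6$ and $|\hat b_t|\le4\kappa$. On this event, each of $b_t\ge\kappa$ and $b_t\le-\kappa$ has posterior probability at least $\Pr(Z\ge13)$. Hence

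$$\Pr\big(|b_t|\ge\kappa,\ b_tu_t\le0\big)\ge c_0.$$

With probability at least $c_0/2$, this occurs while $\vartheta\in\Theta$ and the algorithm is not stopped. Now (S5) and (S6) give $\theta\ge c_0\kappa/4=2\theta$, a contradiction. Some member of the class therefore requires more than $c_0n/4=c\,\Gamma_v^2\omega^2$ calls. ∎

### Proof of Proposition 1

Let $\xi$ be uniform on $[0,1]$, and put $a=4\theta\le1/2$. For $s\in\{\pm1\}^T$, set $c_t(\xi)=1$ if $\xi\le(1+as_t)/2$, and $c_t(\xi)=-1$ otherwise. There are at most two distinct functions $c_t$, so $\Gamma\le\sqrt2L\mu\le LD$.

Choose $s$ uniformly. Since $m_t=as_t$, (S5) gives $\mathbb E[s_tu_t]\ge3/4$.

Let $N_t$ count the calls that reveal $c_t$. Each call uses a fresh sample. Flipping $s_t$ therefore changes the law of the transcript by a Kullback–Leibler divergence of at most

$$\mathbb E_s[N_t]\cdot a\log\frac{1+a}{1-a}\le3a^2\,\mathbb E_s[N_t].$$

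Pinsker's and Jensen's inequalities give $3/4\le(3a^2\,\mathbb EN_t/2)^{1/2}$. Thus $\mathbb EN_t\ge c(LD\omega)^2$ for every $t$, and summing over $t$ proves the claim. ∎

## S-5 Proof of Proposition 2

(a) We have $e(x)=e(x_\circ)+(Q_\xi-\mathbb EQ_\xi)(x-x_\circ)$. As a map into $L^2(\nu;\mathbb R^d)$, the linear part has squared Hilbert–Schmidt norm at most $\mathbb E\|Q_\xi\|_F^2$. Use $\|x-x_\circ\|\le D$ and Lemma S-1(ii).

(b) Let $(\chi_l)$ be an orthonormal basis of $\mathcal K$. Expand $\nabla F(x,\xi)=\sum_l\chi_l(x)\phi_l(\xi)$. Then

$$\sum_l\chi_l(x)^2=k(x,x)\le1,\qquad\sum_l\|\phi_l(\xi)\|^2=\sum_i\|\partial_iF(\cdot,\xi)\|_{\mathcal K}^2.$$

In (3), take the map with columns $\phi_l-\mathbb E\phi_l$.

(c) and (d). Write $e_t=e(x_t^*)$. We first construct nested partitions of $[T]$ such that, at depth $k$, there are at most $4^k$ cells and

$$\|e_t-e_{t'}\|\le\sqrt{2L\Delta}\,2^{-k}\qquad\text{within each cell.} \tag{S8}$$

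In case (c), if $C_{t'}\subseteq C_t$, Lemma S-2 gives

$$\|e_{t'}-e_t\|^2\le2L\big(P_t(x_{t'}^*)-P_t^*\big)=2L(P_{t'}^*-P_t^*).$$

Splitting the interval of optimal values into $4^k$ equal parts gives (S8).

In case (d), put $r^t=(r_1(x_t^*),r_2(x_t^*))$ and $u_t=\lambda_t-r^t/\Delta$. Apply Lemma S-2 to problems $t$ and $t'$, and average the two bounds. Since $\langle a,b\rangle\le\|a+b\|^2/4$,

$$\|e_t-e_{t'}\|^2\le L\langle\lambda_t-\lambda_{t'},\,r^{t'}-r^t\rangle\le\frac{L\Delta}4\|u_t-u_{t'}\|^2 .$$

The points $u_t$ lie in a square of side $2$. Splitting it into $4^k$ equal squares gives (S8).

Now choose a representative in each nonempty cell, at depths $0$ to $k_0=\lfloor\log_4T\rfloor$. At depth $k_0+1$, let every index represent itself. Each $e_t$ is the root vector plus $k_0+1$ increments between representatives at consecutive depths.

The root vector has norm at most $\sigma+LD$. The increment leaving depth $k$ takes at most $4^{k+1}$ values, each bounded as in (S8). By Lemma S-1(i), these values form a set of radius at most $\sqrt{8L\Delta}$. Lemma S-1(ii) now gives (8). ∎
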